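# Query Answering for Rough Ontologies with Rule-Defined Reflexive Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Rough description logics approximate concepts by means of an indiscernibility relation. For rough $\mathcal{EL}$ with one equivalence relation, Peñaloza, Thost and Turhan developed a combined approach to conjunctive query answering, and they proposed extending it to weaker notions of indiscernibility. We keep only reflexivity. An ontology may use any number of reflexive similarity relations and constrain them by arbitrary Datalog rules, provided that the rules mention no concept names and no ordinary roles.

We prove that anonymous elements then matter only up to a depth that depends neither on the data nor on the rules. Hence query answering is in coNP in data complexity for $\mathcal{ALCHI}$. For rough $\mathcal{EL}$ it is Datalog-rewritable and admits a combined approach that is polynomial in the data. Assuming P ≠ NP, we also determine which finite equality-free universal theories of reflexive relations admit such an approach. When the ontology is part of the input and its rules may use auxiliary predicates, query answering is Ackermann-complete for both logics.

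## 1 Introduction

In ontology-based query answering, a query is evaluated over incomplete data, the ABox, using background knowledge from a TBox. Rough description logics (DLs) add a qualitative form of vagueness to this setting. Following Pawlak (1982), they equip the domain with a relation $\rho$ between objects that cannot be told apart. An object lies in the *upper approximation* of a concept if some $\rho$-neighbour belongs to the concept, and in the *lower approximation* if all of them do.

Peñaloza, Thost and Turhan (2018) study conjunctive queries in rough $\mathcal{EL}$, where $\rho$ is a single equivalence relation. They adapt the *combined approach* (Lutz, Toman and Wolter 2009), which materializes a finite structure from the data and evaluates a rewritten query over it. They close by proposing to weaken the requirements on $\rho$, for instance by giving up transitivity. Their construction is organized around equivalence classes, so this calls for a different method.

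Several weakenings may be needed at once. Patients can be compared by symptoms, which is symmetric but not transitive, and by severity, which is transitive but not symmetric. Such relations may be derived from a table and may depend on each other:

$$
\begin{aligned}
\mathsf{sym}(x,y)&\leftarrow \mathsf{Lab}(x,t,v),\ \mathsf{Lab}(y,t,v),\\
\mathsf{alike}(x,y)&\leftarrow \mathsf{sym}(x,z),\ \mathsf{sym}(z,y),\ \mathsf{milder}(x,y),\\
\mathsf{alike}(x,z)&\leftarrow \mathsf{alike}(x,y),\ \mathsf{alike}(z,y),\ \mathsf{sym}(x,z).
\end{aligned}
$$

The last two rules have cyclic bodies, the last is recursive, and both apply to anonymous objects.

Such rules normally cause undecidability (Levy and Rousset 1998). Unrestricted role chains already do so for conjunctive queries in $\mathcal{EL}$ (Krötzsch, Rudolph and Hitzler 2007). The standard remedies confine rules to named individuals (Motik, Sattler and Studer 2005) or to regular sets of role chains (Horrocks, Kutz and Sattler 2006). We show that neither remedy is needed if the rules mention only reflexive relations and auxiliary predicates. For such rules we prove the following.

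1. From an $\mathcal{ALCHI}$ TBox and a query one can compute a depth beyond which anonymous elements can be ignored, for all ABoxes and all rule sets (Theorem 3).
2. Every rough $\mathcal{EL}$ ontology has Datalog rewritings and admits a combined approach that is polynomial in the data. Lower approximations may occur anywhere in the TBox and the query (Theorem 5).
3. Replace the rules by any finite equality-free universal theory of the reflexive relations. Then a decidable criterion separates two cases: either the conclusions of item 2 hold, or some query is coNP-hard in data complexity (Theorem 6).
4. With the ontology as part of the input, query answering is Ackermann-complete (Theorem 7).

Reflexivity helps because contracting an edge of a reflexive structure is a homomorphism. Whatever the rules derive along a path, they also derive along each of its subwords. This makes Higman's lemma applicable.

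Earlier positive results concern particular constraints or satisfiability alone. Peñaloza and Turhan (2024) study subsumption with several equivalence relations. Stefanoni and Motik (2015) answer queries in $\mathcal{EL}$ with transitive and reflexive roles. Kurucz, Wolter and Zakharyaschev (2010) classify $\mathcal{EL}$ subsumption under universal constraints on one preorder. Closest in generality is the theorem of Michaliszyn, Otop and Kieroński (2015) that modal satisfiability is decidable under every universal Horn condition on one relation. With two relations that need not be reflexive, they obtain undecidability, and transitivity does not help (Michaliszyn 2018).

Section 2 fixes the notation. Section 3 develops the depth bound and the combined approach. Section 4 treats universal theories and Section 5 the combined complexity. Appendices A–D contain the proofs.

## 2 Preliminaries

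**Syntax.** We use concept names, *ordinary* role names, a finite nonempty set $S$ of binary *similarity relations*, and *auxiliary predicates* of any arity. A *role* is an ordinary role name, a similarity relation, or the inverse of either. $\mathcal{ALCHI}$ concepts are built with the Boolean operators, $\exists R.C$ and $\forall R.C$. A *TBox* is a finite set of concept inclusions $C\sqsubseteq D$ and role inclusions (RIs) $R\sqsubseteq R'$, where $R$ is ordinary.

The approximations for $\rho\in S$ are $\overline{C}^{\rho}:=\exists\rho.C$ and $\underline{C}_{\rho}:=\forall\rho.C$. *Rough $\mathcal{EL}$* is the fragment with the concepts

$$C::=A\mid\top\mid\bot\mid C\sqcap C\mid\exists r.C\mid\overline{C}^{\rho}\mid\underline{C}_{\rho}.$$

A *rule set* $\Pi$ is a finite set of Datalog rules, without constants or equality, over $S$ and the auxiliary predicates. An *ABox* is a finite nonempty set of atomic facts over any of the predicates. An *ontology* is a pair $(\mathcal T,\Pi)$, and a *knowledge base* is a triple $\mathcal K=(\mathcal T,\Pi,\mathcal A)$.

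**Semantics.** An *interpretation* is a first-order structure in which **every similarity relation is reflexive**. Rules apply to all domain elements. A head variable missing from a rule body can be guarded by $\rho(x,x)$, so we allow such variables. We may also assume that an ABox contains the loops $\rho(a,a)$ of its individuals. Since there is no equality, the unique name assumption makes no difference. We write $\Pi(\mathfrak B)$ for the closure of a set of facts $\mathfrak B$ under $\Pi$. A homomorphism from $\mathfrak B$ to $\mathfrak B'$ is also one from $\Pi(\mathfrak B)$ to $\Pi(\mathfrak B')$.

The setting of Peñaloza, Thost and Turhan has $S=\{\rho\}$ and the rules for symmetry and transitivity.

**Query Answering.** A *query* $\Phi(\vec x)$ is a union of conjunctive queries with atoms $C(x)$ and $R(x,y)$, where $C$ is a concept of the DL under consideration. A tuple $\vec a$ of ABox individuals is a *certain answer* if every model of $\mathcal K$ satisfies $\Phi(\vec a)$. For data complexity, only $\mathcal A$ and $\vec a$ vary. A *Datalog rewriting* is a Datalog program that computes the certain answers from every ABox.

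A fixed ontology *admits the combined approach* if there are

- a polynomial-time map from ABoxes $\mathcal A$ to finite structures $M(\mathcal A)$, and
- a computable map from queries $\Phi$ to first-order queries $\Phi^\dagger$,

such that $\vec a$ is a certain answer iff $M(\mathcal A)\models\Phi^\dagger(\vec a)$.

## 3 The Combined Approach for Rule-Defined Similarity

### 3.1 Absorption of TBox Axioms and Rules

By introducing fresh names, we may assume that the concept atoms of $\Phi$ use only concept names and that all concept inclusions are in *normal form*:

$$A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_l,\qquad A\sqsubseteq\exists R.B,\qquad A\sqsubseteq\forall R.B.$$

Here $k,l\ge0$. The TBox is *Horn* if always $l\le1$. Let $\mathsf N$ be the set of concept names in $\mathcal T$ or $\Phi$. Other concept names are irrelevant.

We use the axioms $f=(A_f\sqsubseteq\exists R_f.B_f)$ as the letters of an alphabet $F$, which we assume nonempty. Let $s(f)$ be the set of similarity relations and their inverses that equal $R_f$ or include it according to the RIs. For $d\in\mathbb N\cup\{\infty\}$, consider the forest

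$$U_d=\{aw\mid a\text{ an individual of }\mathcal A,\ w\in F^*,\ |w|\le d\}.$$

Its *frame* consists of

- the auxiliary and similarity facts that follow from $\mathcal A$ and the RIs,
- all loops $\rho(u,u)$, and
- the facts $\sigma(u,uf)$ for $uf\in U_d$ and $\sigma\in s(f)$.

The last facts are present even if $u$ does not satisfy $A_f$. This is sound because $u$ can then serve as its own neighbour.

A *labelling* is a map $\lambda:U_d\to2^{\mathsf N}$. It determines an interpretation $\mathcal I_\lambda$ as follows. Take the frame, the role assertions of $\mathcal A$, the facts $A(u)$ for $A\in\lambda(u)$, and the facts $R_f(u,uf)$ for $uf\in U_d$ with $A_f\in\lambda(u)$. Then close under the RIs and $\Pi$. The similarity facts of $\mathcal I_\lambda$ are those of the $\Pi$-closure of the frame, so they do not depend on $\lambda$.

Fix a candidate answer $\vec a$. A *defect* of $\lambda$ is any of the following:

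1. an assertion $A(a)\in\mathcal A$ with $A\in\mathsf N\setminus\lambda(a)$;
2. an element whose label violates an inclusion of the first form;
3. elements $u,uf\in U_d$ with $A_f\in\lambda(u)$ and $B_f\notin\lambda(uf)$;
4. a fact $R(u,v)$ of $\mathcal I_\lambda$ with $A\in\lambda(u)$ and $B\notin\lambda(v)$, for an axiom $A\sqsubseteq\forall R.B$;
5. a match of $\Phi(\vec a)$ in $\mathcal I_\lambda$.

**Lemma 1.** *If $\vec a$ is not a certain answer, then every $U_d$ has a defect-free labelling. If $U_\infty$ has a defect-free labelling, then $\vec a$ is not a certain answer.*

We would like to continue a defect-free labelling of a finite forest to $U_\infty$. Ordinary blocking does not achieve this, because the rules create edges between distant elements. We therefore record how tuples of elements are positioned in a tree.

Fix $m$ and a labelling of $F^*$ or of $F^{\le d}$. Let $\vec u=(u_1,\dots,u_m)$ be a tuple of nodes, and let $\emptyset\ne J\subseteq\{1,\dots,m\}$. The edges $(p,pf)$ with

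$$\{i\mid pf\text{ is a prefix of }u_i\}=J$$

form a possibly empty path. Let $\mathrm{seg}_J(\vec u)$ be the word it spells. The *colour* of $\vec u$ lists the labels of the $u_i$ and the triples $(i,f,j)$ with $u_j=u_if$. The *pattern* of $\vec u$ consists of its colour and its segments.

One pattern is *below* another if the colours agree and each segment of the first is a scattered subword of the corresponding segment of the second.

**Lemma 2.** *From $F$, $\mathsf N$ and $m$ one can compute a number $d^*$ with the following property. For every labelling $\mu$ of $F^{\le d^*}$ there is a labelling $\lambda$ of $F^*$ such that every pattern of $\lambda$ is above some pattern of $\mu$.*

A defect of $\lambda$ can then be contracted to a defect of $\mu$. Since Lemma 2 mentions neither rules nor data, the resulting bound is uniform in both.

**Theorem 3.** *From an $\mathcal{ALCHI}$ TBox and a query in normal form one can compute $d^*$ such that, for every rule set, every ABox and every $\vec a$, the tuple $\vec a$ is a certain answer iff every labelling of $U_{d^*}$ has a defect. In particular, query answering is decidable, and it is in coNP in data complexity.*

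### 3.2 The Query Rewriting

A lower approximation on the left of an inclusion is not Horn in the usual syntactic sense. Peñaloza, Thost and Turhan identify this as the obstacle to using Horn reasoners. We remove it by turning their representatives for lower approximations into role successors. The Horn character of universal restrictions with a guaranteed successor has been observed before (Nguyen 2010; Jung et al. 2019).

For each $\rho\in S$, take a fresh ordinary role $\ell_\rho$. Obtain $C^\ell$ from a rough $\mathcal{EL}$ concept $C$ by replacing every $\forall\rho$ with $\exists\ell_\rho$, and obtain $\Phi^\ell$ likewise. The TBox $\mathcal T^\ell$ consists of the RIs of $\mathcal T$ and the axioms

$$C^\ell\sqsubseteq D\quad(\text{for }C\sqsubseteq D\in\mathcal T),\qquad \top\sqsubseteq\exists\ell_\rho.\top,\qquad \ell_\rho\sqsubseteq\rho.$$

**Lemma 4.** *For rough $\mathcal{EL}$, the certain answers to $\Phi$ over $(\mathcal T,\Pi,\mathcal A)$ are the certain answers to $\Phi^\ell$ over $(\mathcal T^\ell,\Pi,\mathcal A)$.*

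The TBox $\mathcal T^\ell$ has a Horn normal form, since $\exists R.A\sqsubseteq B$ is equivalent to $A\sqsubseteq\forall R^-.B$. The concept atoms of $\Phi^\ell$ unfold into conjunctive queries over names, and disjuncts containing $\bot$ can be dropped.

Let $M_d(\mathcal A)$ be the least set of facts over $U_d$ that contains $\mathcal A$ and the frame and is closed under $\Pi$ and the normalized $\mathcal T^\ell$. In this closure, an axiom $f$ uses $uf$ as its witness and is not applied at depth $d$. An inclusion with an empty right side derives a fresh name $\mathsf{Bot}$. For large $d$ it suffices to evaluate $\Phi^\ell\lor\exists x\,\mathsf{Bot}(x)$ over $M_d(\mathcal A)$. Letting $d$ grow logarithmically with the data makes the materialization independent of the query.

**Theorem 5.** *Let $\mathcal T$ be a rough $\mathcal{EL}$ TBox and $\Pi$ a rule set. Every query has a computable Datalog rewriting, and hence is in P in data complexity. Moreover, $(\mathcal T,\Pi)$ admits the combined approach, with positive existential queries $\Phi^\dagger$.*

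The labels must be computed by a joint fixpoint. Given $E\sqsubseteq\overline C$, $E\sqsubseteq\underline B$ and $B\sqcap C\sqsubseteq A$, the $C$-witness of an $E$-individual satisfies $A$, although neither $C\sqsubseteq A$ nor $E\sqsubseteq\underline A$ is entailed. The canonical interpretation in Figure 2 of Peñaloza, Thost and Turhan (2018) tests these two sources separately and misses this label. Our proofs do not use that interpretation.

## 4 Beyond Horn Conditions

Some conditions on similarity are disjunctive, such as the totality of a dominance relation. Let $\Theta$ be a finite set of equality-free universal sentences over $S$, used in place of $\Pi$. Call $\Theta$ *square-closed* if the direct square $\mathfrak F\times\mathfrak F$ satisfies $\Theta$ for every reflexive model $\mathfrak F$ of $\Theta$. For example, "$\rho$ is symmetric or $\rho$ is transitive" is square-closed, whereas totality is not.

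**Theorem 6.** *It is decidable whether $\Theta$ is square-closed.*

1. *If it is, then for every rough $\mathcal{EL}$ TBox $\mathcal T$, all queries have Datalog rewritings and $(\mathcal T,\Theta)$ admits the combined approach.*
2. *If it is not, then some conjunctive query is coNP-hard in data complexity for the ontology $(\emptyset,\Theta)$. Unless P = NP, this ontology does not admit the combined approach.*

The first part combines Theorem 5 with the product argument of McKinsey (1943). The second follows the familiar route from an unavoidable disjunction to coNP-hardness (Schaerf 1993; Lutz and Wolter 2017).

## 5 Combined Complexity

Let $\mathrm{Ack}_0(x)=x+1$ and $\mathrm{Ack}_{j+1}(x)=\mathrm{Ack}_j^{\,x+1}(x)$, where the exponent denotes iteration. The class *Ackermann* consists of the problems decidable in time $\mathrm{Ack}_{p(n)}(p(n))$ for some primitive recursive $p$. Completeness refers to primitive recursive reductions (Schmitz 2016).

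**Theorem 7.** *With the ontology as part of the input, query answering is Ackermann-complete, both for $\mathcal{ALCHI}$ and for rough $\mathcal{EL}$. Hardness holds for one concept assertion, an atomic query, and TBoxes that use only conjunction and upper approximations. It uses auxiliary predicates and an unbounded number of similarity relations.*

For the upper bound, we bound the length of the minimal paths along which a similarity fact cannot be derived. This rests on a limitedness theorem for distances in graph grammars. Theorems of this kind go back to Hashiguchi (1982) and, for trees, to Colcombet and Löding (2010). We need an explicit bound and prove it by adapting the game argument of Bojańczyk (2015).

For the lower bound, the difficulty is that a rule cannot distinguish a step from a loop. However, if it covers a path of $p$ pieces with $p$ steps, then none of these steps is a loop. This lets the rules read certain very long words exactly. The TBox recognizes these words with the help of shorter ones, in the spirit of the yardstick construction of Stockmeyer (1974).

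## 6 Conclusions

In rough $\mathcal{EL}$, reflexivity suffices for polynomial data complexity and for the combined approach, whatever rules govern the similarity relations. The cost lies in the size of the ontology. Unlike the rewriting for one equivalence relation, ours depends on the TBox. By Theorem 7, materialization and rewriting cannot both be computed in primitive recursive time when the ontology varies. We leave open the exact combined complexity for individual fixed rule sets.

The restriction on the rule vocabulary cannot be dropped. If rule bodies may use an ordinary role $r$, then $\top\sqsubseteq\exists r.\top$ supplies an infinite successor chain on which Datalog simulates any Turing machine. If they may use concept names, then $A\sqsubseteq\exists\rho.B$ and $B\sqsubseteq\exists\rho.A$ supply such a chain, because the labels distinguish steps from loops.

## A Proofs for Section 3.1

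**Proof of Lemma 1.** Let $\mathcal J$ be a model of $\mathcal K$ that refutes $\Phi(\vec a)$. Define a map $h$ from $U_d$ to $\mathcal J$, starting with $h(a)=a^{\mathcal J}$. If $h(u)$ satisfies $A_f$, let $h(uf)$ be an $R_f$-successor of $h(u)$ that satisfies $B_f$. Otherwise let $h(uf)=h(u)$. Label $u$ with the names true at $h(u)$.

By reflexivity and the RIs, $h$ is a homomorphism on the frame. Since $\mathcal J$ satisfies the RIs and $\Pi$, it is a homomorphism on $\mathcal I_\lambda$. A defect would therefore give a violated axiom or a match in $\mathcal J$.

Conversely, if $\lambda$ is a defect-free labelling of $U_\infty$, then $\mathcal I_\lambda$ is a model of $\mathcal K$ that refutes $\Phi(\vec a)$. ∎

**Proof of Lemma 2.** Every subword-closed language over a finite alphabet is a finite union of products of factors $\{\varepsilon,c\}$ and $\Gamma^*$, where $c$ is a letter and $\Gamma$ a set of letters (Abdulla et al. 2004). Higman's lemma (1952) states that finite sequences over a well-quasi-order are well-quasi-ordered by embedding. Applying it first to products and then to unions shows that subword-closed languages are well-quasi-ordered by inclusion.

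Write a pattern as its colour followed by its segments, with separators between them. This embeds the pattern order into a subword order. Hence downward-closed sets of patterns are well-quasi-ordered by inclusion too. Taking complements, every infinite sequence of upward-closed sets of patterns has an infinite subsequence that decreases weakly under inclusion.

Suppose that no number has the required property. Choose a counterexample $\mu_d$ for every depth $d$, and let $P_d$ be the upward closure of its set of patterns. Pass to depths $d_1<d_2<\cdots$ with $P_{d_1}\supseteq P_{d_2}\supseteq\cdots$. As there are finitely many labels, we may also assume that the $\mu_{d_i}$ converge pointwise to a labelling $\lambda$ of $F^*$.

Each pattern of $\lambda$ occurs in $\mu_{d_i}$ for all large $i$, so it belongs to $P_{d_1}$. Thus $\mu_{d_1}$ is not a counterexample, a contradiction.

For given $d$ and $\mu$, the existence of a suitable $\lambda$ is a monadic second-order (MSO) sentence about the tree $F^*$. Indeed, $\mu$ has finitely many patterns, and lying above a given pattern is definable. Such sentences are decidable (Rabin 1969), so $d^*$ can be found by search. ∎

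**Proof of Theorem 3.** Let $m\ge2$ bound the number of variables in $\Phi$, and take $d^*$ from Lemma 2. By Lemma 1, it suffices to turn a defect-free labelling $\mu$ of $U_{d^*}$ into one of $U_\infty$. Apply Lemma 2 to the tree of each individual, and let $\lambda$ be the resulting labelling.

Suppose $\lambda$ has a defect. It involves at most $m$ elements. For each individual $a$, list those that lie in the tree of $a$, and pad the list with the root to an $m$-tuple $\vec u$. Some tuple $\vec v$ in the same tree has a $\mu$-pattern below the $\lambda$-pattern of $\vec u$.

For each $J$, fix an embedding of $\mathrm{seg}_J(\vec v)$ into $\mathrm{seg}_J(\vec u)$, and *keep* the edges used by these embeddings. Let $g_a(w)$ be the word spelled by the kept edges on the path to $w$. The word $u_i$ is the concatenation of the segments $\mathrm{seg}_J(\vec u)$ with $i\in J$, in order of decreasing $|J|$, and the same holds for $v_i$. Hence $g_a(u_i)=v_i$. Moreover, each $g_a(w)$ is a prefix of some $v_i$, and $g_a(wf)\in\{g_a(w),g_a(w)f\}$.

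The map $g(aw)=a\,g_a(w)$ therefore sends $U_\infty$ to $U_{d^*}$ and fixes the individuals. It sends each tree edge to an edge with the same letter or to a loop. So it is a homomorphism of frames, and it preserves all derived similarity facts.

On the elements of the defect, $g$ also preserves labels and parent–child pairs with their letters, because the colours agree. An ordinary role fact either comes from the ABox or joins a parent and a child, in which case it depends only on the letter and the parent's label. Hence $g$ preserves the ordinary role facts among these elements. The image of the defect is a defect of $\mu$, a contradiction.

For a fixed ontology and query, $U_{d^*}$ has linear size, and a guessed labelling can be checked in polynomial time. This gives the coNP bound. ∎

## B Proofs for Section 3.2

**Proof of Lemma 4.** In a model of $\mathcal T^\ell$, induction on $C$ shows that $C$ is contained in $C^\ell$. Such a model therefore satisfies $\mathcal T$, and in it $\Phi$ implies $\Phi^\ell$. This proves one inclusion.

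For the other, let $\mathcal J$ be a model of $(\mathcal T,\Pi,\mathcal A)$ with domain $\Delta$ that refutes $\Phi(\vec a)$. Take an infinite set $X$ with $|X|\ge|\Delta|$. Let $\mathcal J'$ be the substructure of the direct power $\mathcal J^X$ consisting of the functions whose nonempty fibres all have size $|X|$. Individuals denote constant functions. The ABox, reflexivity, the RIs of $\mathcal T$ and the rules all hold in $\mathcal J'$.

Put $(g,g')$ into $\ell_\rho$ if $\rho(g,g')$ holds and the range of $g'$ contains every $\rho$-successor of every element in the range of $g$. Every $g$ has an $\ell_\rho$-successor. To obtain it, split each nonempty fibre $g^{-1}(e)$ into parts of size $|X|$, one for each $\rho$-successor of $e$, and map each part to that successor. By reflexivity, $e$ has at least one successor.

For every rough $\mathcal{EL}$ concept $C$ we claim:

- (a) if the range of $g$ lies in $C^{\mathcal J}$, then $g\in C^{\mathcal J'}$;
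- (b) if $g\in(C^\ell)^{\mathcal J'}$, then the range of $g$ lies in $C^{\mathcal J}$.

Both follow by induction. Names, $\top$, $\bot$ and conjunction are immediate. For (a) and $\exists R.C$, compose $g$ with a function that chooses witnesses. The nonempty fibres of the composition still have size $|X|$. For (a) and $\forall\rho.C$, and for (b) and $\exists R.C$, argue coordinatewise. For (b) and $\forall\rho.C$, use the definition of $\ell_\rho$.

By (b) and (a), $\mathcal J'$ satisfies $C^\ell\sqsubseteq D$ whenever $\mathcal J$ satisfies $C\sqsubseteq D$. So $\mathcal J'$ is a model of $(\mathcal T^\ell,\Pi,\mathcal A)$. By (b), any coordinate of a match of $\Phi^\ell(\vec a)$ in $\mathcal J'$ would be a match of $\Phi(\vec a)$ in $\mathcal J$. ∎

**Proof of Theorem 5.** We work with the normalized $\mathcal T^\ell$ and the unfolded $\Phi^\ell$. Let $d^*$ be their bound from Theorem 3, and put $\Psi=\Phi^\ell\lor\exists x\,\mathsf{Bot}(x)$.

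The concept facts of $M_d(\mathcal A)$ define a labelling $\lambda_0$. By induction on derivations, every defect-free labelling of $U_d$ contains $\lambda_0$. The only possible defects of $\lambda_0$ are query matches and violated inclusions with an empty right side. Both persist when labels grow. Hence $U_d$ has a defect-free labelling iff $M_d(\mathcal A)\not\models\Psi(\vec a)$. Since $M_d(\mathcal A)\subseteq M_{d+1}(\mathcal A)$, Lemmas 1 and 4 and Theorem 3 give:

(∗) *If $M_d(\mathcal A)\models\Psi(\vec a)$, then $\vec a$ is a certain answer. The converse holds for $d\ge d^*$.*

Represent each fact $P(a_1w_1,\dots,a_kw_k)$ as $P_{w_1,\dots,w_k}(a_1,\dots,a_k)$. The definition of $M_{d^*}(\mathcal A)$ and the query $\Psi$ then become finitely many Datalog rules. This is the Datalog rewriting.

For the combined approach, let $\mathcal A$ have $n$ individuals. Let $M(\mathcal A)$ consist of $M_{\lfloor\log_2n\rfloor}(\mathcal A)$ and a copy of $\mathcal A$ over fresh predicates. This structure does not depend on the query and is computable in polynomial time.

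Up to isomorphism, there are finitely many pairs $(\mathcal A',\vec a')$ where $\mathcal A'$ has fewer than $2^{d^*}$ individuals and uses only the symbols of $S$, the ontology and $\Phi$. For each pair in which $\vec a'$ is a certain answer, read $\mathcal A'$ as a conjunctive query over the copied predicates, with its answer variables equated to $\vec a'$. Let $\Phi^\dagger$ be the disjunction of these queries and $\Psi$.

The new disjuncts are sound because ABox homomorphisms preserve certain answers. They find all certain answers when $n<2^{d^*}$. By (∗), $\Psi$ is always sound, and it finds all certain answers when $n\ge2^{d^*}$. ∎

## C Proofs for Section 4

**Proof of Theorem 6.** Write $\Theta$ as a set of clauses $\varphi\to\alpha_1\lor\dots\lor\alpha_k$, where $\varphi$ is a conjunction of atoms and the $\alpha_i$ are atoms. If some clause has $k=0$, there is no reflexive model and part 1 holds trivially. Assume that this is not the case.

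A violation of an $n$-variable clause in $\mathfrak F\times\mathfrak F$ involves at most $2n$ elements of $\mathfrak F$. Universal sentences pass to substructures, so square-closure is decidable by a finite search.

*Part 1.* Let $\mathfrak F$ be a reflexive model of $\Theta$, and consider a clause. If $\mathfrak F$ violated each rule $\varphi\to\alpha_i$, the violating assignments would combine to a violation of the clause in $\mathfrak F^{2^k}$. But this power satisfies $\Theta$ by repeated squaring.

Hence, on reflexive structures, $\Theta$ is equivalent to $\Pi_1\lor\dots\lor\Pi_t$, where the $\Pi_j$ range over all ways of selecting one head atom per clause. The certain answers under $\Theta$ are the intersection of those under the $\Pi_j$. Apply Theorem 5 to each $\Pi_j$, using disjoint copies of the predicates, and take the conjunction of the rewritings.

*Part 2.* There are a reflexive model $\mathfrak F$, a clause, and two assignments $e_0,e_1$ into $\mathfrak F$ such that both satisfy $\varphi$ and each $\alpha_i$ fails under at least one of them. Choose $c(i)\in\{0,1\}$ such that $\alpha_i$ fails under $e_{1-c(i)}$.

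Given a 3-CNF formula, build the following ABox with fresh ordinary roles.

- For each propositional variable $p$, take a copy of $\varphi$, with an individual $x^p$ for each variable $x$ of the clause.
- For each $p$ and each $\alpha_i=\rho(x,y)$, add an individual $t=t_{p,i}$ with $\mathsf{src}_\rho(t,x^p)$ and $\mathsf{tgt}_\rho(t,y^p)$. For all other $\sigma\in S$, add $\mathsf{src}_\sigma(t,t)$ and $\mathsf{tgt}_\sigma(t,t)$.
- For each propositional clause $K$, add $\mathsf{lit}_j(K,t_{p,i})$ whenever the $j$-th literal of $K$ has variable $p$ and is false under the value $c(i)$.

The query is fixed, and all its variables are existentially quantified:

$$\bigwedge_{j=1}^3\Big(\mathsf{lit}_j(z,z_j)\land\bigwedge_{\rho\in S}\big(\mathsf{src}_\rho(z_j,x_{j\rho})\land\mathsf{tgt}_\rho(z_j,y_{j\rho})\land\rho(x_{j\rho},y_{j\rho})\big)\Big).$$

Suppose the formula is unsatisfiable. In any model, the copy for $p$ satisfies some $\alpha_{i(p)}$. The assignment $p\mapsto c(i(p))$ falsifies a propositional clause, and this gives a match.

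Suppose instead that $\nu$ satisfies the formula. Map $x^p$ to $e_{\nu(p)}(x)$, and map the other individuals anywhere in $\mathfrak F$. Pull the similarity relations back along this map, and interpret the ordinary roles exactly as in the ABox. The result is a model, because $\Theta$ is universal and equality-free. In it, the copy of $\alpha_i$ for $p$ holds only if $c(i)=\nu(p)$. A match would therefore exhibit a clause falsified by $\nu$.

So the query is coNP-hard. A combined approach would answer it in polynomial time. ∎

## D Proofs for Section 5

### D.1 The Upper Bound

A *graph grammar* has finitely many nonterminals, each with a finite set of *ports*, and finitely many productions. A production for $X$ is a finite directed graph with edge weights 0 and 1 whose vertices include the ports of $X$. It comes with a list of nonterminals, its *children*, whose ports are attached to vertices of that graph.

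A finite derivation tree $t$ yields a graph by gluing. Let $d_t(x,y)$ be the distance between ports $x$ and $y$ in this graph. It equals their distance in the root production after adding an edge of weight $d_{t'}(x',y')$ for every child subtree $t'$ and all its ports $x',y'$.

**Lemma 8.** *Fix a nonterminal and two of its ports $x_0,y_0$. If $\sup_t d_t(x_0,y_0)$ is finite, then it is bounded by an elementary function of the size of the grammar.*

*Proof.* Refine the nonterminals so that they record, for each pair of ports, whether the distance is zero, finite and positive, or infinite. This information is computed bottom-up. Discard nonterminals without a finite derivation, and treat each refinement of the start symbol separately. Call a pair of ports with finite positive distance a *token*. We may assume that $(x_0,y_0)$ is a token. Let $c$ bound the number of vertices in a production.

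A *link* in a production is a token together with a simple path between its ports. The path may use edges of the production and child edges of finite weight. It has at least one positive edge, and the link is *split* if it has at least two. A *plan* selects one positive edge from every link. The selected edge is either a token of a child or an edge of the production. In the latter case the link is *final*.

Given plans along a branch, a *thread* is a sequence of links that starts at $(x_0,y_0)$ and always continues at the selected token. It is *complete* if it ends with a final link. Its *cost* is its number of split links. For a finite tree $t$ we have:

- (a) For any plans, some complete thread has cost less than $d_t(x_0,y_0)$. To see this, always take a shortest path. The distance of the current token never increases, and it drops at each split link.
- (b) If the plans select heaviest edges and some complete thread has cost $n$, then $d_t(x_0,y_0)\le c^n$. Indeed, a token's distance is at most the weight of the selected edge for an unsplit link, and at most $c$ times that weight for a split link.

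Let $n$ be the finite supremum, and consider the following game. In each round, Builder chooses a production and a plan for the current nonterminal. Pathfinder then moves to a child or stops, and she must stop if there is no child. She wins if the play is infinite, or if she stops where a complete thread of cost at most $n$ ends.

By König's lemma, a winning strategy for Builder would be a finite derivation tree with plans that contradicts (a). Builder's winning condition is open, so the game is determined and Pathfinder wins.

In a second game, Pathfinder also *marks* some links whenever she moves to a child. A thread is marked if all its nonfinal links are marked. She wins if she stops where a complete marked thread ends. She also wins if the play is infinite and no marked thread has infinitely many split links.

She wins this game by following her first strategy and marking as follows. For each token of the chosen child that is reachable at cost at most $n$, she marks the last link of one cheapest thread leading to it. By induction, each such token is reached by a marked thread, and every marked thread leading to a token is cheapest and has cost at most $n$.

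The second game does not mention $n$. It has a finite arena and an $\omega$-regular winning condition, both of elementary size. The winner of such a game has a finite-state winning strategy (Büchi and Landweber 1969). Determinizing the condition to a parity automaton and using positional determinacy gives one of elementary size.

Let $K$ be the number of triples consisting of a position, a memory state and a token. Under this strategy, no marked thread has more than $K$ nonfinal split links. Otherwise a triple would repeat with a split link in between, and Builder could repeat that part of the play forever.

Finally, let Builder play any finite tree $t$, with plans that select heaviest edges. Pathfinder must stop, and she does so with a complete thread of cost at most $K+1$. By (b), $d_t(x_0,y_0)\le c^{K+1}$. ∎

A *template* is a finite structure $\mathfrak B$ over $S$ and the auxiliary predicates, with all similarity loops, together with *slots* $(p_i,q_i,\Gamma_i)$. Here $p_i\ne q_i$ are elements and $\emptyset\ne\Gamma_i\subseteq F$. Let $\gamma_i$ be a word of length $|F|$ whose letters are exactly those of $\Gamma_i$. Obtain $\mathfrak B[N]$ by joining each $p_i$ to $q_i$ with a fresh path that spells $\gamma_i^N$. As in a frame, an edge with letter $f$ carries $s(f)$, and all nodes carry loops.

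**Lemma 9.** *There is a number $N_0\ge2$, elementary in the sizes of $\mathcal T$, $\Pi$ and the template, with the following property. If a fact $G$ over the elements of $\mathfrak B$ belongs to $\Pi(\mathfrak B[N_0])$, then it belongs to $\Pi(\mathfrak B[N])$ for all $N\ge2$.*

*Proof.* Make the variables of each rule head distinct by adding equalities to the body. Treat equality as a similarity relation that holds only on loops. An *expansion* is a conjunctive query obtained by unfolding the predicate of $G$ finitely often. Then $G\in\Pi(\mathfrak B[N])$ iff some expansion has a homomorphism to $\mathfrak B[N]$ that sends its distinguished variables to the arguments of $G$.

A *placement* of an expansion sends each variable to an element of $\mathfrak B$ or to a slot, and sends the distinguished variables to the arguments of $G$. Each atom must either become a fact of $\mathfrak B$ or be an *$i$-atom* for some $i$. An $i$-atom is a similarity atom with one argument placed in slot $i$ and the other placed in slot $i$, at $p_i$ or at $q_i$. For $N\ge2$, every homomorphism induces a placement, with the inner nodes of a path representing its slot.

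For an expansion with a placement, form a weighted graph. It has a source, a sink, and vertices $(x,i,j)$ for all variables $x$, slots $i$ and residues $j$ modulo $|F|$. Read every $i$-atom in both directions, as $\sigma(x,y)$ and as $\sigma^-(y,x)$. For each reading $\sigma(x,y)$ and each $j$, add

- an edge $(x,i,j)\to(y,i,j+1)$ of weight 1 if $\sigma\in s(\gamma_i[j])$, and
- an edge $(x,i,j)\to(y,i,j)$ of weight 0 otherwise.

Here the letters of $\gamma_i$ are numbered from 0. Add edges of weight 0 from the source to $(x,i,0)$ if $x$ is placed at $p_i$, and from each $(x,i,j)$ to the sink if $x$ is placed at $q_i$. A walk of weight $k$ from the source to $(x,i,j)$ satisfies $j\equiv k \pmod{|F|}$.

We claim that $G\in\Pi(\mathfrak B[N])$ iff one of these graphs has source–sink distance at least $N|F|$. Number the nodes of each slot path by $0,\dots,N|F|$.

Given a homomorphism $h$, use its induced placement. If a walk of weight $k$ reaches $(x,i,j)$, then $h(x)\le k$ on path $i$. This follows by induction: an atom advances $h$ by at most one, and it advances $h$ from $k$ to $k+1$ only if the corresponding graph edge has weight 1. So every walk to the sink has weight at least $N|F|$.

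Conversely, suppose the distance is at least $N|F|$. Let $h_i(x)$ be the least weight of a walk from the source to some $(x,i,j)$, capped at $N|F|$. This value is 0 for variables placed at $p_i$ and $N|F|$ for those placed at $q_i$. For each reading $\sigma(x,y)$ of an $i$-atom we have $h_i(y)\le h_i(x)+1$, with equality only if the path edge leaving $h_i(x)$ carries $\sigma$. Sending the variables of slot $i$ to the nodes $h_i(x)$, and all others to their places, is therefore a homomorphism. This proves the claim.

The weighted graphs are generated by a graph grammar of elementary size. Its nonterminals are the predicates with placed arguments. Their ports are the source, the sink and the vertices belonging to the arguments. There is a production for each rule with placed variables and for each admissible placed atom.

Choose $N_0$ above the bound from Lemma 8. If $G\in\Pi(\mathfrak B[N_0])$, then the supremum of the distances is infinite, and the claim gives the result for every $N\ge2$. ∎

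**Proof of the upper bound in Theorem 7.** Fix $\rho\in S$ and individuals $a,b$. For a triple of words $\vec w=(w_0,w_1,w_2)$, extend the frame of $U_0$ as follows. If $a=b$, attach a path $w_0$ at $a$, and attach two paths $w_1,w_2$ at its end. If $a\ne b$, require $w_0=\varepsilon$ and attach $w_1$ at $a$ and $w_2$ at $b$. Let $L$ be the set of triples for which $\Pi$ derives $\rho$ from the end of $w_1$ to the end of $w_2$.

By contraction, $L$ is closed under componentwise subwords. For $u,v\in U_\infty$, the ABox together with the paths to $u$ and $v$ has the above form and is a retract of the frame. So $\rho(u,v)$ holds iff the corresponding triple lies in $L$.

We show that every $\vec w\notin L$ has a short subtriple outside $L$. Maintain a factorization of $\vec w$ into single letters and nonempty *blocks*, starting with at most three blocks. Form a template by replacing each block with a slot for the set of letters occurring in it. For large $N$, the structure $\mathfrak B[N]$ contracts onto the structure of $\vec w$, so the fact is not derived in it. By Lemma 9, it is not derived in $\mathfrak B[N_0]$ either. There are two cases.

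- Every block contains its word $\gamma_i^{N_0}$ as a subword. Replacing the blocks with these words gives a subtriple outside $L$, and we stop.
- Some block does not. Embed $\gamma_i^{N_0}$ into it greedily, as far as possible. This *splits* the block into fewer than $N_0|F|$ single letters and at most $N_0|F|$ blocks, each over a strictly smaller alphabet. We repeat the procedure.

Define the *size* of a factorization as the maximum of its number of parts and the input size. One split increases the size by an elementary function, which is bounded by $\mathrm{Ack}_c$ for a constant $c$.

Consider a sequence of splits that starts at size $n$ and splits only blocks with at most $j$ distinct letters. We claim that it ends at size at most $\mathrm{Ack}_{c+2j}(n)$. For $j=0$ there are no splits. For $j+1$, at most $n$ splits concern blocks with exactly $j+1$ distinct letters, since the sequence creates no such blocks. The induction hypothesis applies between these splits. The final size is thus at most $\mathrm{Ack}_{c+2j}^{\,2n+1}(n)\le\mathrm{Ack}_{c+2j+2}(n)$.

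For input size $n$ and sufficiently large $c$, the final subtriple therefore has total length at most $\beta=\mathrm{Ack}_{c+2|F|+1}(n)$. A triple lies in $L$ iff all its subtriples of length at most $\beta$ do, and these can be tested by evaluating $\Pi$.

In time elementary in $\beta$, we thus obtain MSO definitions of all similarity relations on $U_\infty$. The existence of a defect-free labelling of $U_\infty$ becomes an MSO sentence about a finite union of full trees. Rabin's procedure decides it in primitive recursive time. By Lemma 1, query answering is in Ackermann. ∎

### D.2 The Lower Bound

Every problem in Ackermann reduces to the following task. We are given $n\ge1$ and a deterministic Turing machine $M$ that halts on the empty tape within $\mathrm{Ack}_n(n)$ steps, and we must decide whether it accepts. Put $k=2n$.

**Yardsticks.** A letter of the alphabet $\Sigma$ consists of a *rank* in $\{0,\dots,k\}$, a flag *open* or *closed*, and a bit. Letters of rank 0 are closed. A *yardstick* is the preorder listing of an ordered $\Sigma$-labelled tree in which

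- the root has rank $k$,
- closed nodes are leaves, and
- an open node of rank $j$ at position $p$, counted from 1, has exactly $p$ children, all of rank $j-1$.

The bits are arbitrary.

Suppose all nodes of positive rank are open. A subtree of rank $j$ that starts at position $p$ then ends just before position $H_j(p)$, where $H_0(p)=p+1$ and $H_{j+1}(p)=H_j^{\,p}(p+1)$. Induction gives $H_j(p+1)>\mathrm{Ack}_j(p)$. Also $H_{j+1}(p)\ge H_j(p+1)$, so $H_{2n}(1)\ge H_n(n+1)$. Hence some yardstick has length at least $\mathrm{Ack}_n(n)$.

A *verifier* recognizes yardsticks from left to right. Its configuration consists of the current position and the numbers $c_0,\dots,c_k$ of pending nodes of each rank. Initially $c_k=1$ and everything else is zero. The next letter must have the least rank $j$ with $c_j>0$. The verifier advances the position and decrements $c_j$. If the letter is open, it sets $c_{j-1}$ to the new position. A configuration is accepting if all $c_j$ are zero.

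A yardstick $z$ *encodes* the configuration obtained by reading its bits as $k+2$ binary fields of length $\lfloor|z|/(k+2)\rfloor$. Call $z$ *short* if $|z|\le(k+2)^4$.

**Lemma 10.** *If a yardstick $w$ is not short, then every configuration of the verifier on $w$ is encoded by a yardstick shorter than $w$.*

*Proof.* All numbers in these configurations are at most $|w|$. So $t=(k+2)\lceil\log_2(|w|+1)\rceil$ bits suffice. Since $|w|>(k+2)^4\ge256$, we have $(k+1)t\le(k+2)^2\sqrt{|w|}<|w|$. Keep the first $t$ letters of $w$, and supply all pending nodes as closed nodes. There are at most $kt$ of them. The resulting yardstick has length between $t$ and $(k+1)t$, and its bits can be chosen freely. ∎

**The Rules.** Use the letters of $\Sigma$ and a further letter $\sharp$ as similarity relations. Let $\mathfrak T$ have domain $(\Sigma\cup\{\sharp\})^*$, and interpret each letter $c$ by all loops and all pairs $(u,uc)$. No letter will occur in a rule head.

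**Lemma 11.** *There are rules defining predicates $E_c$, for $c\in\Sigma$, with the following property in $\mathfrak T$. If $y=xw$ for a yardstick $w$, then $E_c(x,y,s,s')$ holds exactly for the edges $(s,s')$ with $s'=sc$ on the path from $x$ to $y$.*

*Proof.* Transitive closure rules define $\mathsf{Low}_j(s,t)$, which says that $t$ extends $s$ by letters of $\Sigma$ of rank below $j$. For each $c$ of rank $j$, add

$$\mathsf{Piece}_j(s,t)\leftarrow c(s,s'),\ \mathsf{Low}_j(s',t).$$

A piece contains at most one letter of rank $j$, and only at its beginning.

The predicates $\mathsf{Sub}_j$, $E_c$, $E$ and $\mathsf{Cnt}_j$ below carry the additional arguments $x,y$, which we suppress. The predicate $E$ is the union of the $E_c$, and $\mathsf{Cnt}_j(z,z,s,s)$ always holds. The remaining rules are

$$
\begin{aligned}
\mathsf{Sub}_k(x,y)&\leftarrow\mathsf{Low}_{k+1}(x,y),\\
E_c(s,s')&\leftarrow\mathsf{Sub}_j(s,t),\ c(s,s'),\ \mathsf{Low}_j(s',t),\\
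\mathsf{Cnt}_j(z,z'',s,t')&\leftarrow\mathsf{Cnt}_j(z,z',s,t),\ E(z',z''),\ \mathsf{Piece}_j(t,t'),\\
\mathsf{Sub}_{j-1}(e,e')&\leftarrow\mathsf{Sub}_j(s,t),\ E_c(s,s'),\ \mathsf{Cnt}_{j-1}(x,z,s',e),\\
&\qquad E(z,z'),\ \mathsf{Piece}_{j-1}(e,e'),\ \mathsf{Cnt}_{j-1}(z',s',e',t).
\end{aligned}
$$

Here $c$ has rank $j$, and in the last rule $c$ is open.

We show by induction on derivations that $\mathsf{Sub}_j$ holds only for the endpoints of subtrees of rank $j$ in $w$, and that $E_c$ holds only for proper $c$-edges of the path.

In the second rule, the interval from $s$ to $t$ begins with a letter of rank $j$. The last atom therefore excludes $s'=s$, and $c$ is that first letter.

In the last rule, let $p$ be the position of $c$. The $E$-chain from $x$ to $s'$ has exactly $p$ edges, so the rule cuts the interval from $s'$ to $t$ into $p$ pieces. This interval contains exactly $p$ letters of rank $j-1$. Each piece must therefore begin with one of them, and the pieces are precisely the child subtrees.

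For completeness, use induction on the position of a node. The first rule derives the subtree of the root. If a node has its parent at position $p$, then the subtrees at positions up to $p$ have already been derived, and with them the first $p$ edges. The last rule then derives the subtree of the node, and the second rule derives its edge. ∎

Datalog can decide any polynomial-time property of a nonempty word that is given by its endpoints and exact edge relations. The program is obtained from the machine and its time bound by the standard tableau simulation (Papadimitriou 1985; Dantsin et al. 2001). The same holds for two disjoint paths, by concatenating them. Lemma 11 thus gives predicates that have the following meanings in $\mathfrak T$ whenever their arguments delimit yardsticks on disjoint paths:

- $\mathsf{Init}(x,y)$ and $\mathsf{Final}(x,y)$: the encoded configuration is initial, respectively accepting.
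- $\mathsf{Next}_c(x,y,x',y')$: reading $c$ takes the verifier from the first encoded configuration to the second.
- $\mathsf{Acc}(x,y)$: $M$ accepts within as many steps as the yardstick has letters.

Their behaviour on other arguments will not matter. Add the following rules, where $\mathsf{start}$, $\mathsf{end}$, $\mathsf{acc}$ and $\mathsf{next}_c$, for $c\in\Sigma$, are new similarity relations:

$$
\begin{aligned}
\mathsf{Side}(p,x,u)&\leftarrow\sharp(p,x),\ \mathsf{Low}_{k+1}(x,u),\\
\mathsf{start}(u,p)&\leftarrow\mathsf{Side}(p,x,u),\ \mathsf{Init}(x,u),\\
\mathsf{end}(p,u)&\leftarrow\mathsf{Side}(p,x,u),\ \mathsf{Final}(x,u),\\
\mathsf{acc}(p,u)&\leftarrow\mathsf{Side}(p,x,u),\ \mathsf{Acc}(x,u),\\
\mathsf{next}_c(v,u)&\leftarrow\mathsf{Side}(p,x,u),\ c(p,p'),\ \mathsf{Side}(p',x',v),\ \mathsf{Next}_c(x,u,x',v).
\end{aligned}
$$

**The TBox.** For a node $u=w_1\sharp\cdots\sharp w_l$ with $w_i\in\Sigma^*$, put $\mathrm{top}(u)=w_l$ and $\mathrm{prev}(u)=w_{l-1}$, where $w_0=\varepsilon$. Call the parity of $l$ the *layer* of $u$. Take a deterministic finite automaton whose state after reading $u$ determines

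- the layer of $u$,
- the parity of $|\mathrm{prev}(u)|$, and whether $\mathrm{prev}(u)=\varepsilon$, and
- whether $\mathrm{top}(u)$ is a short yardstick.

Use its states as concept names. For each transition from $Q$ to $Q'$ on $c$, add $Q\sqsubseteq\exists c.Q'$. If $Q$ indicates a short yardstick, add $Q\sqsubseteq\mathsf{Good}$. For states $Q,Q'$ of different layers, add

$$
\begin{aligned}
Q\sqcap\mathsf{Good}\sqcap\exists\mathsf{start}.Q'&\sqsubseteq\mathsf{Run}\qquad\text{if }Q\text{ indicates }\mathrm{prev}=\varepsilon,\\
Q\sqcap\exists\mathsf{end}.(Q'\sqcap\mathsf{Run})&\sqsubseteq\mathsf{Good},\\
Q\sqcap\exists\mathsf{acc}.(Q'\sqcap\mathsf{Good})&\sqsubseteq\mathsf{Goal}.
\end{aligned}
$$

For states $Q,Q'$ of the same layer but with different parities of $|\mathrm{prev}|$, add

$$Q\sqcap\mathsf{Good}\sqcap\exists\mathsf{next}_c.(Q'\sqcap\mathsf{Run})\sqsubseteq\mathsf{Run}.$$

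The ABox is $\{Q_0(a)\}$, where $Q_0$ is the initial state. The whole construction is elementary in $n$ and the size of $M$.

**Proof of the lower bound in Theorem 7.** We show that $\mathsf{Goal}(a)$ is entailed iff $M$ accepts.

*Suppose $M$ rejects.* Add loops for the new similarity relations to $\mathfrak T$, and close it under the rules. Let $a$ denote the root, and give each node its automaton state. Let $\mathsf{Good}$ hold at $u$ iff $\mathrm{top}(u)$ is a yardstick. Let $\mathsf{Run}$ hold iff, in addition, $\mathrm{top}(u)$ encodes the verifier's configuration after reading $\mathrm{prev}(u)$. Leave $\mathsf{Goal}$ empty. The axioms for transitions and short yardsticks clearly hold.

In an instance of one of the three axioms for different layers, the two nodes are distinct. So their similarity fact comes from its rule, and the $\sharp$-step in that rule is not a loop. Thus $u=p\,\sharp\,\mathrm{top}(u)$ and $\mathrm{prev}(u)=\mathrm{top}(p)$. The premise of the axiom makes $\mathrm{top}(u)$ a yardstick, so $\mathsf{Init}$, $\mathsf{Final}$ and $\mathsf{Acc}$ have their intended meanings. The first two axioms follow. The premise of the third is never met, because $M$ rejects.

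In an instance of the axiom for $\mathsf{next}_c$, the nodes are again distinct. Their layers are equal, so the two $\sharp$-steps are both loops or both proper. If both were loops, we would have $\mathrm{prev}(u)=\mathrm{prev}(v)$, contrary to the parities. So both are proper, and the parities also force $p'=pc$. Hence $\mathrm{prev}(v)=\mathrm{prev}(u)\,c$. The two side paths are disjoint and spell yardsticks, so $\mathsf{Next}_c$ has its intended meaning and $v$ satisfies $\mathsf{Run}$.

We have obtained a model that refutes $\mathsf{Goal}(a)$.

*Suppose $M$ accepts.* Let $\mathcal J$ be any model. The transition axioms give a map $h$ from $\mathfrak T$ to $\mathcal J$ that sends the root to $a^{\mathcal J}$ and preserves states and letter edges. By reflexivity it preserves loops, and hence all facts derived by the rules.

We claim that $h(p)$ satisfies $\mathsf{Good}$ whenever $w=\mathrm{top}(p)$ is a yardstick. We use induction on $|w|$. Short yardsticks are covered by an axiom.

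Otherwise write $p=p_0w$, and let $p_i$ extend $p_0$ by the first $i$ letters of $w$. By Lemma 10, the configuration after these letters is encoded by a shorter yardstick $z_i$. Put $u_i=p_i\sharp z_i$. By induction, every $h(u_i)$ satisfies $\mathsf{Good}$. The axiom for $\mathsf{start}$ gives $\mathsf{Run}$ at $h(u_0)$. The axioms for $\mathsf{next}_c$ carry it to $h(u_1),\dots,h(u_{|w|})$. The axiom for $\mathsf{end}$ then gives $\mathsf{Good}$ at $h(p)$.

Finally, take a yardstick $w$ of length at least $\mathrm{Ack}_n(n)$. Then $h(\sharp w)$ satisfies $\mathsf{Good}$, and the rules derive $\mathsf{acc}(\varepsilon,\sharp w)$. Hence $\mathcal J\models\mathsf{Goal}(a)$. ∎
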